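# Deciding Outlier Removal on a Given Support in L1-Norm Super-Resolution: One Linear Program in 1D, Hardness in 2D

Claude

*Autonomous unpublished manuscript*

**Abstract.** Super-resolution by L1-norm data fit removes all outliers on a given support exactly when a null space property holds on that support. The usual tests of this property rely on a linear certificate and are in general only sufficient. We prove that for 1D signals, with sinc interpolation or splines on an interval and with arbitrary known motions, a linear certificate is also necessary. One linear program therefore gives the exact null space constant of any given support. This follows from a theorem on Chebyshev systems: on their point evaluations, every norm coincides with an L1 seminorm. Among finite-dimensional spaces of $C^1$ functions on a domain that contain the constants and separate points, linear certificates are exact only for weak Chebyshev spaces. For sinc interpolation, translations and fully contaminated images, the worst constant over all image sizes is given by a linear program on a single pixel, in 1D and also in 2D when at most two images are contaminated. In general the 2D problem is coNP-hard for sinc interpolation, and success at all image sizes is undecidable for bilinear interpolation.

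**Keywords:** super-resolution, L1-norm, null space property, Chebyshev systems

## 1 Introduction

### 1.1 Problem Statement and State of the Art

Super-resolution (SR) reconstructs a high resolution (HR) image from low resolution (LR) images that sample the scene at different positions. The $L^1$ data fit is a standard protection against outliers in these images [2]. Building on sparse recovery [3, 4], Traonmilin, Ladjal and Almansa [1] showed that an acquisition matrix $A$ forgives all outliers on a support $T$ if and only if

$$\|A_Tu\|_1<\|A_{T^c}u\|_1\quad\text{for all }u\neq0. \tag{1}$$

They proposed to check (1) on the supports that occur in practice, such as a few whole LR images. They obtained sufficient conditions whose constants grow with the image size, and their experiments were much better than these conditions predict. This leaves a basic question: given the motions and the support, how can one tell whether the outliers will be removed?

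Condition (1) asks for the maximum of a convex function. Checking it directly takes one linear program for each of the $2^{|T|}$ sign patterns. For general matrices, computing null space constants is NP-hard [5]. The usual remedy is a dual certificate that depends linearly on the signs. Here this is a matrix $H$ with $A_T=HA_{T^c}$ and $L^1$ operator norm below 1. Proposition 1 of [1] amounts to choosing $H=A_TA_{T^c}^\dagger$. Tropp's exact recovery condition [6], the verifiable conditions of Juditsky and Nemirovski [7], and the certificates of spike super-resolution [8] are also linear in the signs. These tests, like the semidefinite relaxation of [9], are in general only sufficient for $L^1$ recovery.

Sharp results are known for other forms of the question. For trigonometric polynomials and Lebesgue measure, [10, 11] determine the smallest sets that carry a prescribed share of the $L^1$ norm. For random samples with randomly located outliers, [12] gives optimal sample complexities for robust polynomial regression. These works do not decide (1) for a given sampling and a given support.

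### 1.2 Contributions

**Section 2** describes the model. In **Section 3** we prove the main result: *for a weak Chebyshev matrix and any support, the best linear certificate gives the null space constant exactly*. This class contains all totally nonnegative matrices of full column rank, and the injective sampling matrices of algebraic polynomials, trigonometric polynomials and splines in one variable. The reason is that every seminorm agrees, on the rows of such a matrix, with a sum of absolute values of linear forms.

**Section 4** applies this to 1D SR with arbitrary known motions, and proves a converse for $C^1$ interpolation spaces that contain the constants and separate points. For sinc interpolation, translations and whole contaminated images, it also reduces the problem to one pixel. The reduction is exact in 1D, and in 2D for at most two contaminated images. **Section 5** shows that the 2D problem is coNP-hard for sinc interpolation, and that its version for all image sizes is undecidable for bilinear interpolation.

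We have not found the main result in the literature. Its closest relative is Pehr Beurling's theorem that bounded interpolation in $H^\infty$ can be done linearly with the same constant [13, Ch. VII]. We obtain a real-variable analogue as a corollary. The case of two columns is the classical embedding of two-dimensional normed spaces in $L^1$ [14]. The Okamura–Seymour flow-cut theorem [15] is a statement of the same type for planar graphs. Our proof uses oscillating functions under an envelope, as in Karlin's snake theorem [16]. Other borrowed tools are credited where they are used.

## 2 Super-Resolution Interpolation Model

### 2.1 Low Resolution Image Generation

We work in dimension $d\in\{1,2\}$ and measure lengths in LR pixels. There are $N$ LR images of side $L$, and the SR factor is an integer $M\geq1$. An HR image is identified with its interpolant $u$, and the $i$-th LR image is

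$$A_iu=\big(u(Q_i(n))\big)_{n\in\{0,\dots,L-1\}^d}. \tag{2}$$

The motions $Q_i$ are known. For translations, $Q_i(n)=n+t_i$. Motions may be repeated. The matrix $A$ stacks the $A_i$.

With *sinc interpolation*, $u$ belongs to the space $\mathcal V_L$ of real trigonometric polynomials of period $L$ in each variable, with frequencies in $(-M/2,M/2)^d$. The Nyquist terms are thus omitted when $ML$ is even.

### 2.2 Variational Formulation

The data are $w=Au_0+n_0$, where $n_0$ is supported on $T$ and otherwise arbitrary. The reconstruction is

$$\operatorname{argmin}_u\|Au-w\|_1. \tag{3}$$

Following [1], we say that $A$ *forgives* $T$ if $u_0$ is the unique solution for all such $u_0$ and $n_0$. By [1, Theorem 1], this is equivalent to (1).

## 3 Forgiving Matrices and Linear Certificates

### 3.1 Definitions

Let $A$ be a real $p\times m$ matrix with rows $a_1,\dots,a_p$. A support $T$ is a nonempty proper subset of $\{1,\dots,p\}$, and $A_T$ is the corresponding submatrix. Absolute values and inequalities of vectors are taken coordinatewise.

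**Definition 1. Null Space Constant and Certificate Constant.** *The constant $\gamma(A,T)$ is the least $\gamma\ge0$ such that $\|A_Tu\|_1\le\gamma\|A_{T^c}u\|_1$ for all $u$. We also set*

$$\lambda(A,T)=\min\Big\{\max_{j\in T^c}\sum_{i\in T}|H_{ij}|\ :\ HA_{T^c}=A_T\Big\}. \tag{4}$$

*Both are $+\infty$ if $\ker A_{T^c}\not\subset\ker A_T$.*

Thus $A$ forgives $T$ if and only if $A$ is injective and $\gamma(A,T)<1$. Problem (4) is a linear program with $O(p^2)$ variables.

Let $\kappa_k=\mathbb E|\varepsilon_1+\dots+\varepsilon_k|$ for independent uniform signs $\varepsilon_i$. Then $\kappa_1=\kappa_2=1$ and $\kappa_k\le\sqrt k$.

**Lemma 1.** *We have $\gamma\le\lambda\le\kappa_{|T|}\gamma$. When finite, $\lambda$ is the least constant such that*

$$\sum_{i\in T}\|a_i\|\le\lambda\sum_{j\in T^c}\|a_j\|\quad\text{for every seminorm on }\mathbb R^m. \tag{5}$$

*Proof.* Assume the constants are finite. An optimal $H$ gives (5) by the triangle inequality. The seminorms $|\langle\cdot,u\rangle|$ then give $\gamma\le\lambda$.

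For a probability vector $\psi$ on $T^c$, define on the row space

$$\|x\|_\psi=\min\Big\{\sum_{j\in T^c}\psi_j|h_j| : x=\sum_{j\in T^c}h_ja_j\Big\},$$

and extend this seminorm to $\mathbb R^m$ by a projection. The minimax theorem gives

$$\lambda=\max_\psi\min_H\sum_{i,j}\psi_j|H_{ij}|=\max_\psi\sum_{i\in T}\|a_i\|_\psi.$$

Since $\sum_{j\in T^c}\|a_j\|_\psi\le1$, no smaller constant works in (5).

Finally, for each sign vector $\varepsilon$ on $T$, the Hahn–Banach theorem gives $h^\varepsilon$ with $\|h^\varepsilon\|_\infty\le\gamma$ and $\sum_T\varepsilon_ia_i=\sum_{T^c}h^\varepsilon_ja_j$. The matrix $H_{ij}=\mathbb E[\varepsilon_ih_j^\varepsilon]$ is feasible, and $\sum_i|H_{ij}|=\mathbb E[h_j^\varepsilon\sum_i\pm\varepsilon_i]\le\kappa_{|T|}\gamma$. ∎

**Definition 2. Weak Chebyshev Matrix.** *$A$ is weak Chebyshev if it has rank $m$ and every vector $Au$ has at most $m-1$ sign changes, zeros being ignored. An $m$-dimensional space of continuous functions on an interval is weak Chebyshev if each of its elements has at most $m-1$ sign changes.*

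Sampling such a space at a nondecreasing list of points gives a weak Chebyshev matrix whenever the sampling is injective.

### 3.2 Characterization of Forgiveness by a Linear Certificate

**Theorem 1.** *Let $A$ be a weak Chebyshev $p\times m$ matrix.*

1. *For every seminorm on $\mathbb R^m$ there are $u_1,\dots,u_p\in\mathbb R^m$ such that*
$$\|a_i\|=\sum_{k=1}^p|\langle a_i,u_k\rangle|\quad\text{for all }i. \tag{6}$$
2. *For every support $T$, $\gamma(A,T)=\lambda(A,T)$. In particular, $A$ forgives $T$ if and only if the value of (4) is below 1.*

*The equality $\gamma=\lambda$ also holds for every matrix made of some of the rows of $A$, in any order and with any signs.*

*Proof.* Apply the definition of $\gamma$ to each $u_k$ in (6) and sum. This gives (5) with constant $\gamma$, so $\lambda\le\gamma$ by Lemma 1. The same argument applies to any selection of signed rows. It remains to prove (6).

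**Step 1: reduction to the strict case.** We may assume that $V=\operatorname{Im}A$ satisfies:

> **(H)** If $v\in V$ and $(-1)^kv_{i_k}\ge0$ for some $i_0<\dots<i_m$, then $v=0$.

We express the condition in (H), for $v$ or for $-v$, by saying that $v$ *alternates weakly* on these indices.

Indeed, for $0<\sigma<1$ the matrix $G_\sigma=(\sigma^{(i-j)^2})$ is strictly totally positive. For $v\ne0$, the vector $G_\sigma v$ therefore has no more sign changes than $v$, even if arbitrary signs are assigned to its zeros [17, Ch. 3–4]. So the image of $G_\sigma A$ satisfies (H). Suppose that (6) holds for $G_\sigma A$. As $\sigma\to0$, this matrix tends to the injective matrix $A$. Hence the vectors $u_k$ stay bounded, and a subsequence gives (6) for $A$.

**Step 2: a polyhedral cone.** If $p=m$, then $V=\mathbb R^p$ and (6) is trivial. Let $p>m$.

By (H), a nonzero $v\in V$ has at most $m-1$ zeros, so any $m$ rows are independent. Each set $I$ of $m+1$ indices thus carries a relation $\sum_{j\in I}c_ja_j=0$, unique up to scale, with all $c_j\neq0$. We call it a *circuit*. Its coefficients alternate in sign. To see this, take $v\neq0$ vanishing on all but two consecutive elements of $I$. By (H), its two remaining values have the same sign.

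Let $\mathcal C(V)$ be the cone of vectors $\phi\ge0$ such that

$$|c_i|\phi_i\le\sum_{j\in I\setminus\{i\}}|c_j|\phi_j\quad\text{for every circuit and every }i\in I. \tag{7}$$

This cone is polyhedral and pointed. It contains $(\|a_i\|)_i$ for every seminorm, and in particular $|v|$ for every $v\in V$. We shall prove:

$$\text{every }\phi\in\mathcal C(V)\text{ is a finite sum of vectors }|v|,\ v\in V. \tag{8}$$

Carathéodory's theorem then reduces the number of terms to $p$, which gives (6).

We use induction on $m$. If $m=1$ and $V=\mathbb Rv$, then (7) forces $\phi$ to be a multiple of $|v|$. Let $m\ge2$. It suffices to treat a vector $\phi$ that spans an extreme ray.

Suppose that $\phi_z=0$ for some $z$. Take the vectors of $V$ that vanish at $z$, delete that coordinate, and change the signs of all later coordinates. The resulting space $V'$ has dimension $m-1$. It satisfies (H), because $z$ can be inserted in any weak alternation. Up to signs, its circuits are those of $V$ through $z$, with $z$ deleted. The remaining coordinates of $\phi$ therefore belong to $\mathcal C(V')$, and induction gives (8).

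So we only need to show that **a strictly positive $\phi\in\mathcal C(V)$ is not extreme**. Fix such a $\phi$. We shall find a nonzero $v\in V$, with a zero coordinate, such that every equality in (7) for $\phi$ is also an equality for $|v|$. Then $\phi-\epsilon|v|\in\mathcal C(V)$ for small $\epsilon>0$, and $|v|$ is not proportional to $\phi$, so $\phi$ is not extreme. If $\phi$ satisfies no equality, any nonzero $v$ with a zero coordinate will do. We assume that it satisfies at least one.

**Step 3: alternants interlace.** Extend all vectors to $\mathbb Z$ by

$$v_{j+p}=(-1)^{m-1}v_j\quad(v\in V),\qquad \phi_{j+p}=\phi_j.$$

A weak alternation on $i_0<\dots<i_m$ is preserved when $i_0$ is replaced by $i_0+p$. Hence (H) holds for all integers $i_0<\dots<i_m<i_0+p$.

An *alternant* is a pair $(q,s)$, where $q\in V$, $|q|\le\phi$, and $(s_k)_{k\in\mathbb Z}$ is a strictly increasing sequence of integers with

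$$s_{k+m-1}=s_k+p,\qquad q_{s_k}=(-1)^k\phi_{s_k}.$$

We claim that if $(q,s)$ and $(q',s')$ are alternants with $q'\ne\pm q$, then there is an integer $e$ such that

$$s_k\le s'_{k+e}\le s_{k+1}\quad\text{for all }k. \tag{9}$$

Suppose first that $s'_a>s_a$ and $s'_b<s_b$ for some $a,b$. By periodicity we may take $a<b<a+m-1$. Consider the $m+1$ indices

$$s_a<s'_a<s'_{a+1}<\dots<s'_b<s_b<s_{b+1}<\dots<s_{a+m-2},$$

which all lie below $s_a+p$. The vector $q-q'$ has weak sign $(-1)^k$ at $s_k$ and $(-1)^{k+1}$ at $s'_k$. So it alternates weakly on these indices, which contradicts (H).

The two sequences are therefore ordered. The same argument applies to each shifted alternant $((-1)^eq',(s'_{k+e})_k)$. Let $e$ be the least integer such that $s'_{k+e}\ge s_k$ for all $k$. Then $s'_{k+e-1}\le s_k$ for all $k$, which proves (9).

**Step 4: each equality gives an alternant.** Suppose that (7) is an equality for the circuit $c$ on $I$ and the index $i$. By linear programming duality,

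$$\max\{q_i:q\in V,\ |q|\le\phi\}=\min\Big\{\sum_j\phi_j|h_j|:a_i=\sum_jh_ja_j\Big\}.$$

The minimum is attained by a representation with independent rows. Such a representation is either $a_i=a_i$ or comes from a circuit. By (7), the minimum equals $\phi_i$. So there is $q'\in V$ with $|q'|\le\phi$ and $q'_i=\phi_i$.

Since $\sum_Ic_jq'_j=0$, the equality in (7) forces

$$|q'|=\phi\ \text{on }I,\qquad (c_jq'_j)(c_iq'_i)<0\quad(j\in I\setminus\{i\}). \tag{10}$$

Let $i^-<i<i^+$ be consecutive elements of $I+p\mathbb Z$. Along this set, the signs of $q'$ form an alternating sequence with the signs at $i+p\mathbb Z$ reversed. In particular, $q'$ is positive at $i^-$, $i$ and $i^+$. Deleting the classes of $i^-$ and $i^+$ leaves an alternant $(q',s')$ with $s'_0=i$.

**Step 5: one vector satisfies all the equalities.** Fix one vector $q$ obtained in Step 4. Split the indices where $|q|=\phi$ into maximal runs on which $q$ has constant sign. The number of runs per period is at least $m-1$ and has the parity of $m-1$. By (H) it is less than $m+1$, so it equals $m-1$. Let $s_k$ be the *first* index of the $k$-th run, numbered so that $q_{s_0}>0$. Then $(q,s)$ is an alternant.

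Choose a nonzero $v\in V$ that vanishes at $s_0,\dots,s_{m-2}$. Its zeros are exactly the $s_k$. After replacing $v$ by $-v$ if needed,

$$(-1)^kv_j>0\quad\text{whenever }s_k<j<s_{k+1}. \tag{11}$$

Indeed, if two indices in $(s_0,s_0+p)$ gave opposite signs in (11), then $v$ would alternate weakly on these two indices together with $s_0,\dots,s_{m-2}$.

Now take any equality in (7), with $I,i,q',s'$ as in Step 4. We claim that the $p$-periodic sequence $v_jq'_j$ has a constant weak sign on $I$.

If $q'=\pm q$, this follows from (11), because the $k$-th run lies in $[s_k,s_{k+1})$.

If $q'\neq\pm q$, then (9) and (11) give $(-1)^ev_jq'_j\ge0$ at all the indices $s'_k$, including $i$. It remains to treat $i^\pm$. Suppose that some $s_k$ lies strictly between $i^-$ and $i^+$. The nonzero vector $q'-(-1)^kq$ is nonpositive at $s_k$ and has the weak sign of $q'$ on $I$. It then alternates weakly on $I$ with $i$ replaced by $s_k$, which contradicts (H). Hence $[i^-,i^+]\subset[s_k,s_{k+1}]$ for some $k$. By (11), $v_i\neq0$ and $v_{i^\pm}v_i\ge0$. As $q'$ is positive at all three indices, the claim follows.

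By the claim and (10), the numbers $c_jv_j$ with $j\in I\setminus\{i\}$ have a common weak sign. Their sum is $-c_iv_i$, so

$$|c_i||v_i|=\sum_{j\in I\setminus\{i\}}|c_j||v_j|.$$

Thus $v$ has the property required in Step 2. ∎

### 3.3 Consequences

*Remark 1.* The matrix $H$ predicts the samples on $T$ from the others. For a weak Chebyshev matrix, problem (3), which does not know $T$, therefore forgives $T$ exactly when an observer who knows $T$ can fill in these samples linearly with $L^1$ noise gain below 1.

*Remark 2.* Let the unknowns $u^{(1)},\dots,u^{(m)}$ take values in a normed space, as colours do. Apply (5) to the seminorm $x\mapsto\|\sum_kx_ku^{(k)}\|$. For a weak Chebyshev matrix, this shows that the null space constant is the same for *every* norm on the channels. For general matrices this is known for Euclidean norms [18, 19].

Duality gives the announced analogue of Beurling's theorem.

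**Corollary 1.** *Let $\mathcal W$ be a weak Chebyshev space on a compact interval, and let $x_1,\dots,x_k$ be distinct points of the interval. Suppose that all data in $[-1,1]^k$ at these points have an interpolant $g\in\mathcal W$ with $\|g\|_\infty\le\Gamma$. Then there are $g_1,\dots,g_k\in\mathcal W$ with $g_i(x_j)=\delta_{ij}$ and $\sum_i|g_i|\le\Gamma$ everywhere.*

*Proof.* Let $X$ be a finite set on which sampling is injective. Let $B$ sample $\mathcal W$, in nondecreasing order, at $X$ and at one extra copy of each $x_i$. Let $T$ index the extra copies, and let the columns of $A$ be a basis of $(\operatorname{Im}B)^\perp$. The orthogonal complement of the image of a weak Chebyshev matrix becomes the image of another such matrix when every second coordinate changes sign [20, Sect. 1]. So Theorem 1 applies to $A$.

Pairing $v\in\operatorname{Im}A$ with an interpolant of its signs on $T$ gives $\gamma(A,T)\le\Gamma$. Take an optimal $H$ in (4). Each vector $e_i-\sum_jH_{ij}e_j$ is orthogonal to $\operatorname{Im}A$, so it is the sample vector of some $g_i\in\mathcal W$. These functions satisfy the conclusion on $X$. Let $X$ increase to a dense set and take a convergent subsequence. ∎

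For trigonometric polynomials and $\Gamma=1$, this says that whenever all sign patterns on a spike support have a bounded dual certificate, the certificates can be chosen linear in the signs, as they are in [8].

## 4 Application to Super-Resolution

### 4.1 Arbitrary Motions and Supports

For $d=1$, the space $\mathcal V_L$ consists of the trigonometric polynomials of degree at most some $D$. It has dimension $2D+1$, and its nonzero elements have at most $2D$ zeros in $[0,L)$. So it is weak Chebyshev. The same holds for continuous splines of any degree with fixed knots on an interval [21]. Sorting the sample positions gives:

**Corollary 2.** *In 1D, with sinc interpolation or continuous splines on an interval, let the motions be arbitrary and such that $A$ is injective. For every support $T$, the null space constant is the value of (4), and $A$ forgives $T$ if and only if this value is below 1.*

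Among smooth interpolation spaces, no other kind has this property.

**Theorem 2.** *Let $\Omega\subset\mathbb R^d$ be open and connected. Let $\mathcal V\subset C^1(\Omega)$ have finite dimension $m$, contain the constants and separate points. The following are equivalent:*

1. *$\gamma(A,T)=\lambda(A,T)$ for every support $T$ and every matrix $A$ that samples $\mathcal V$ at finitely many points, repetitions allowed.*
2. *$d=1$ and $\mathcal V$ is weak Chebyshev.*

*If 2 fails, some injective sampling and some support satisfy $\gamma<1<\lambda$.*

*Proof.* If 2 holds, add samples until the matrix is injective and apply the last statement of Theorem 1.

Suppose that 2 fails. We use Hlawka's inequality for real numbers,

$$|x+y|+|y+z|+|x+z|\le|x|+|y|+|z|+|x+y+z|,$$

which fails for the sup norm. Fix a finite set $Y$ such that $\|f\|=\sum_{y\in Y}|f(y)|$ is a norm on $\mathcal V$. We shall construct a finite set $Z$ and linear forms $\xi_1,\xi_2,\xi_3$ depending on $\epsilon\to0$. With

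$$\nu(f)=\sum_j|\xi_j(f)|+\sum_{z\in Z}|f(z)|+\epsilon\|f\|,$$

they will have two properties.

- **(a)** Each of the seven nonempty sums of the $\xi_j$ differs from a multiple of a point evaluation by at most $o(1)\nu(f)+C\sum_Z|f(z)|$, where $C$ is fixed.
- **(b)** Any fixed values of $\xi_1,\xi_2,\xi_3$ are attained by some $f$ that vanishes on $Z$ and has $\|f\|=O(1/\epsilon)$.

**Conclusion from (a) and (b).** Let $\Phi(f)$ be the sum of the absolute values of the three weighted samples that approximate the sums of two forms. Let $\Psi(f)$ be the corresponding sum for the other four samples, plus $(7C+1)\sum_Z|f(z)|+\eta\epsilon\|f\|$, where $\eta>0$ is fixed. Regard the weighted samples in $\Phi$ as contaminated and those in $\Psi$ as clean.

By (a), $\nu=O(\Psi)$. Hlawka's inequality then gives $\Phi\le(1+o(1))\Psi$.

By (b), choose $f_1,f_2,f_3$ with $\xi_j(f_k)=1-2\delta_{jk}$. For the seminorm $a\mapsto\max_k|a(f_k)|$, the contaminated rows sum to $6+o(1)$ and the clean rows sum to $4+o(1)+O(\eta)$. Choosing $\eta$ and then $\epsilon$ small gives $\gamma<1.1$ and, by Lemma 1, $\lambda>1.4$.

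Multiply the contaminated weights by $0.8$, approximate all weights by rationals, and clear denominators. The weights become numbers of repetitions, and $\gamma<1<\lambda$. The sampling is injective because it contains $Y$.

**Construction for $d\ge2$.** A basis of $\mathcal V$ defines an injective $C^1$ map. By the constant rank theorem, this map has rank $d$ at some point $z$. As $1\in\mathcal V$, the map $f\mapsto(f(z),\nabla f(z))$ is onto. Take affinely independent $h_1,h_2,h_3\in\mathbb R^d$, and set

$$Z=\emptyset,\qquad \xi_j(f)=f(z)+\epsilon h_j\cdot\nabla f(z).$$

Property (b) follows from surjectivity. A sum of $k$ of these forms equals $kf(z+\epsilon\bar h)+o(\epsilon)\|f\|$, where $\bar h$ is the mean of the corresponding $h_j$. This is (a).

**Construction for $d=1$.** Some $g\in\mathcal V$ has $m$ sign changes. After subtracting a small regular value, we may assume that it has $m$ simple zeros $z_1,\dots,z_m$. For $f$ near $g$, these continue to $C^1$ zeros $z_j(f)$, with differentials $-\delta_{z_j(f)}/f'(z_j(f))$. Here $\delta_z$ denotes evaluation at $z$. Move $g$ slightly so that every subfamily of these differentials has locally constant rank.

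The $m$ forms $\delta_{z_j}$ annihilate $g$, so they are dependent. After renumbering, take a minimal relation

$$\sum_{j=1}^rc_j\delta_{z_j}=0.$$

We have $r\ge3$, because $\mathcal V$ contains 1 and separates points. Let $U$ be the space of functions in $\mathcal V$ that vanish at $z_1,\dots,z_r$.

The map $\zeta(f)=(z_j(f))_{j\le r}$ has constant rank $r-1$, so it sends a neighbourhood of $g$ onto a hypersurface. If $f\in U$ is near $g$, then $\zeta(f)=\zeta(g)$, and the range of $d\zeta_f$ has normal vector $(c_jf'(z_j))_j$. This range is the tangent space at $\zeta(g)$, so it does not depend on $f$. By linearity, for every $f\in U$ the ratios $f'(z_j)/g'(z_j)$, $j\le r$, are all equal.

Put $\ell(f)=f'(z_1)/g'(z_1)$, and set

$$Z=\{z_4,\dots,z_r\},\qquad \xi_j(f)=c_jf(z_j)+\epsilon\ell(f)\quad(j=1,2,3).$$

For all $f\in\mathcal V$ and $j\le r$, we have $f(z_j)=O(\nu(f))$. The previous paragraph then gives $f'(z_j)/g'(z_j)=\ell(f)+O(\nu(f))$. Hence, for fixed $\theta$,

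$$c_jf\Big(z_j+\frac{\theta\epsilon}{c_jg'(z_j)}\Big)=c_jf(z_j)+\theta\epsilon\ell(f)+o(1)\nu(f).$$

Up to evaluations on $Z$, the choice $\theta=1$ gives $\xi_j$, and $\theta=-2$ gives minus the sum of the other two forms. Likewise $\xi_1+\xi_2+\xi_3$ equals $3\epsilon\ell$, which is obtained by multiplying by $3/\theta$ and letting $\theta\to\infty$ slowly. This proves (a).

For (b), let $b_1,b_2,b_3$ be the prescribed values and $\bar b$ their mean. By minimality of the relation, some $f_0$ vanishes on $Z$ and has $c_jf_0(z_j)=b_j-\bar b$ for $j\le3$. Take $f=f_0+(\bar b/\epsilon-\ell(f_0))g$. ∎

### 4.2 Fully Contaminated Images

We now use sinc interpolation and translations $t_1,\dots,t_N\in\mathbb R^d$. As in [1, Sect. 4.2], $T$ consists of all the pixels of a set $\mathcal S$ of $N_c$ images, with $0<N_c<N$. Write $\gamma_L=\gamma(A,T)$ for image size $L$.

Let $\mathcal P$ be the space of real-valued combinations of the functions $e^{2\pi ik\cdot t}$ with

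$$k\in\{-M/2,\,-M/2+1,\,\dots,\,M/2\}^d.$$

The *pixel matrix* is the $N\times(M+1)^d$ matrix of $P\mapsto(P(t_i))_i$. Let $\gamma_*$ and $\lambda_*$ be its two constants for the support $\mathcal S$.

**Theorem 3.** *For sinc interpolation, any translations and any $\mathcal S$,*

$$\gamma_*\le\liminf_{L\to\infty}\gamma_L\le\sup_L\gamma_L\le\lambda_*\le\kappa_{N_c}\gamma_*. \tag{12}$$

*If $d=1$, or if $N_c\le2$, then $\lim_L\gamma_L=\sup_L\gamma_L=\lambda_*$.*

*Proof.* **Upper bound.** We use Levitan's periodization, which also appears in [10]. Set

$$F(x)=\prod_{l=1}^d\Big(\frac{\sin\pi x_l}{\pi x_l}\Big)^2,\qquad\chi(n)=(-1)^{M(n_1+\dots+n_d)}.$$

For $u\in\mathcal V_L$ and $x\in\mathbb R^d$, define

$$P_x(t)=\sum_{n\in\mathbb Z^d}\chi(n)\,u(t+n)\,F(t+n-x).$$

Since $P_x(t+n)=\chi(n)P_x(t)$, this function has a Fourier series with frequencies in $(M/2+\mathbb Z)^d$. Its coefficients are values of the Fourier transform of $uF(\cdot-x)$, which vanishes outside $(-M/2-1,M/2+1)^d$. So $P_x\in\mathcal P$.

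Suppose $\lambda_*<\infty$, and let $H$ solve (4) for the pixel matrix. For $i\in\mathcal S$ and $x=t_i+n'$ with $n'\in\mathbb Z^d$, we have $|P_x(t_i)|=|u(t_i+n')|$. Therefore

$$|u(t_i+n')|\le\sum_{j\notin\mathcal S}|H_{ij}|\sum_{n\in\mathbb Z^d}|u(t_j+n'+n)|\,F(t_j-t_i+n).$$

Sum over $n'$ in a period and use $\sum_nF(\cdot+n)=1$. This gives $\|A_iu\|_1\le\sum_j|H_{ij}|\,\|A_ju\|_1$. Summing over $i$ gives $\gamma_L\le\lambda_*$.

**Lower bound.** For each $\delta>0$ there are real Schwartz functions $\alpha,\beta$ on $\mathbb R$ such that $\alpha-i\beta$ has compact spectrum in $(0,1)$ and

$$\|\alpha\|_1=1,\qquad\|\beta\|_1,\ \|\alpha'\|_1,\ \|\beta'\|_1\le\delta.$$

To construct them, take a real Schwartz function $\rho$ whose Fourier transform has compact support and equals 1 near 0. Let $\beta=\rho-R^{-1}\rho(\cdot/R)$, and let $\alpha$ be its Hilbert transform. As $R\to\infty$, $\|\beta\|_1$ stays bounded. Meanwhile $\alpha$ tends pointwise to the Hilbert transform of $\rho$, which is not integrable, so $\|\alpha\|_1\to\infty$. Normalize, and then apply a large dilation that preserves $L^1$ norms.

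In one variable, write $e_k(t)=e^{2\pi ikt}$ and define a linear map $E$ by

$$Ee_k=\alpha e_k\quad(|k|\le M/2-1),\qquad Ee_{\pm M/2}=(\alpha\pm i\beta)e_{\pm M/2}.$$

For $P\in\mathcal P$, the function $f=E^{\otimes d}P$ is real and Schwartz, with spectrum in $(-M/2,M/2)^d$. It equals $P(x)\prod_l\alpha(x_l)$, up to terms that contain a factor $\beta$. For any Schwartz function $h$ on $\mathbb R$, the sum $\sum_n|h(t+n)|$ differs from $\|h\|_1$ by at most $\|h'\|_1$. Hence

$$\sum_{n\in\mathbb Z^d}|f(t_i+n)|=|P(t_i)|+O(\delta).$$

The $L$-periodization $u_L$ of $f$ lies in $\mathcal V_L$, and $\|A_iu_L\|_1$ tends to this sum as $L\to\infty$. So if $\sum_{\mathcal S}|P(t_i)|>c\sum_{\mathcal S^c}|P(t_j)|$, then $\gamma_L>c$ for all large $L$. This proves the first inequality of (12).

The last inequality and the case $N_c\le2$ come from Lemma 1. For $d=1$, a nonzero $P\in\mathcal P$ has at most $M$ zeros in $[0,1)$, so $\mathcal P$ is weak Chebyshev there. Reducing the $t_i$ modulo 1 only changes the signs of rows. After adding samples if needed, Theorem 1 gives $\gamma_*=\lambda_*$. ∎

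*Remark 3.* In the two exact cases, a program whose size does not depend on $L$ gives the answer, except at the borderline $\lambda_*=1$. If $\lambda_*<1$, the images in $\mathcal S$ are forgiven at every size for which $A$ is injective. If $\lambda_*>1$, they are not forgiven at any sufficiently large size.

## 5 Hardness in Two Dimensions

By Theorem 2, linear certificates are not always exact in 2D. We now show that the obstruction concerns every method of verification.

We use the standard correspondence between binary quadratic functions and cuts, familiar from spin glasses [22]. Consider a function on the vertices of a graph,

$$R(x)=\sum_ar_ax_a+\sum_{ab\text{ edge}}r_{ab}x_ax_b,$$

with integer coefficients. For binary values, $2x_ax_b=x_a+x_b-|x_a-x_b|$. So $2R$ agrees on binary vectors with a function

$$G(x)=\sum_a\omega_a|x_a|+\sum_{ab\text{ edge}}\omega_{ab}|x_a-x_b|$$

with integer weights. For every real vector $x$,

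$$G(x)=2\int_0^\infty\big(R(\mathbf 1_{x>s})+R(\mathbf 1_{x<-s})\big)\,ds. \tag{13}$$

Positive weights will become clean images, and negative weights contaminated ones. We write $\Delta(u)=\|A_{T^c}u\|_1-\|A_Tu\|_1$.

### 5.1 Sinc Interpolation

**Theorem 4.** *For $d=2$ and sinc interpolation, it is coNP-hard to decide whether $A$ forgives a given set of images. This holds already for $L=1$, rational translations, and $M$ written in unary.*

*Proof.* Take a graph on $\{1,\dots,n\}$ and an integer $1\le k\le n$. Let $J=2n$. On binary variables $x_a,y_a$, $0\le a<J$, define

$$R_0=(k-1)x_0-x_0\sum_{a=1}^ny_a+\sum_{ab\text{ edge},\,a<b}x_ay_b+n\sum_{a=1}^n(x_a+y_a-2x_ay_a).$$

A negative value requires $x_0=1$ and $x_a=y_a$ for $1\le a\le n$. It then means that the selected vertices outnumber the edges between them by at least $k$. So $R_0$ takes a negative value exactly when the graph has an independent set of size $k$.

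Let $R=(2J+1)R_0+\sum_a(x_a+y_a)$, and let $G$ be the associated function. If the independent set exists, then $G\le-2$ at some binary point. Otherwise (13) gives $G(x,y)\ge2\|(x,y)\|_1$ everywhere. Each term of $G$ is a weight times $|\sigma x_a+\sigma'y_b|$, with $\sigma,\sigma'\in\{0,\pm1\}$. Let $W$ be the sum of the absolute weights.

Take $M=J+1$ and $s(t)=\sin\pi Jt$. Define

$$D_0(t)=\frac1J\Big(1+2\sum_{0<l<J/2}\cos2\pi lt+\cos\pi Jt\Big),\qquad D_a=D_0(\cdot-a/J).$$

Then $D_a(b/J)=\delta_{ab}$ and $|D_a|\le1$. Every $u\in\mathcal V_1$ has a unique expansion

$$u(t,t')=\sum_{a,b}c_{ab}D_a(t)D_b(t')+s(t')\sum_ax_aD_a(t)+s(t)\sum_by_bD_b(t')+r\,s(t)s(t').$$

Put $z_{ab}=(a/J,b/J)$, $z^*=(\frac1{2J},\frac1{2J})$, $\epsilon=1/(24J^2W)$ and $\eta=\pi J\epsilon$. The expression

$$\nu(u)=\|c\|_1+\eta\|(x,y)\|_1+|u(z^*)|$$

is a norm. Evaluating at $z^*$ bounds $r$ and gives $\|u\|_\infty\le2\nu(u)/\eta$.

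At $z=z_{ab}+\epsilon((-1)^a\sigma',(-1)^b\sigma)$, Taylor's formula and Bernstein's inequality give

$$|u(z)-c_{ab}-\eta(\sigma x_a+\sigma'y_b)|\le2\eta\|c\|_1+2\eta^2\|u\|_\infty\le6\eta\,\nu(u). \tag{14}$$

For each term of $G$ with weight $\omega$, take $|\omega|$ images translated by the corresponding $z$. They are clean if $\omega>0$ and contaminated if $\omega<0$. Add $W+1$ clean images at each $z_{ab}$, and one at $z^*$. This instance has polynomial size.

If there is no independent set of size $k$, then (14) gives, for $u\ne0$,

$$\Delta(u)\ge\|c\|_1+|u(z^*)|+\eta G(x,y)-6W\eta\,\nu(u)\ge(1-6W\eta)\nu(u)>0.$$

Otherwise take a binary $(x,y)$ with $G\le-2$, set $c=0$, and choose $r$ so that $u(z^*)=0$. Then $\Delta(u)\le-2\eta+12JW\eta^2<0$. ∎

### 5.2 Bilinear Interpolation

Here $u$ is the piecewise bilinear interpolant of arbitrary $L$-periodic values on the grid $M^{-1}\mathbb Z^2$.

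**Theorem 5.** *For bilinear interpolation, no algorithm decides, from $M$, translations $t_i\in(2M)^{-1}\mathbb Z^2$ and a set $\mathcal S$, whether the images in $\mathcal S$ are forgiven for every $L$.*

*Proof.* It is undecidable whether a finite set of Wang tiles can tile some $L\times L$ torus [23]. Given such a set, encode its colours by distinct nonzero words of $\ell$ bits. Let $f:\{0,1\}^{4\ell}\to\{0,1\}$ vanish exactly at the zero word and at the codes of the tiles.

Since $f(0)=0$, a circuit of XOR and AND gates without constants computes $f$. Draw it in a unit square, with $\ell$ inputs along each side and matching positions on opposite sides. Remove each crossing with the planar three-XOR circuit of [24].

We turn the circuit into a sum of nonnegative penalties on binary variables. A wire between $x$ and $x'$ costs $(x-x')^2$. A gate with inputs $x,y$ has four new variables $b,b',r,z$ and costs

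$$(x-b-r)^2+(y-b'-r)^2+(z-b-b')^2.$$

This vanishes exactly when $r=xy$, $z=x\oplus y$, $b=x-r$ and $b'=y-r$. Its interaction graph is the hexagon $x,r,y,b',z,b$ with three noncrossing chords. So either $r$ or $z$ can serve as the output without creating a crossing.

Add the output variable of the circuit as a penalty. Repeat the square periodically, and join corresponding inputs of adjacent squares by wires. Using $x^2=x$, we obtain a function of the form $R$ on a periodic plane graph.

On the $L\times L$ torus, its zeros are the assignments in which every square carries a tile or the zero word, neighbouring sides agree, and the other variables take their computed values. One zero word forces all its neighbours to carry zero words, and then all variables vanish. Hence a nonzero binary vector with $R=0$ exists exactly when the torus can be tiled.

Next, choose an even $M$ large enough to draw the periodic graph in the grid $M^{-1}\mathbb Z^2$. The vertices become disjoint finite connected sets of nodes, and each edge becomes a grid edge between the two sets. Put each term of $R$ on a corresponding node or grid edge. Tie each set together by wires whose weight exceeds the sum of the absolute coefficients involving its vertex. Add the penalty $x_a$ for each unused node.

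Making a nonconstant set constant strictly lowers the total. So the new function, still called $R$, is nonnegative on binary vectors, and its zeros correspond to the previous ones. It does not depend on $L$ except through periodic repetition.

For $a\in(\mathbb Z/ML\mathbb Z)^2$, put $x_a=(-1)^{a_1+a_2}u(a/M)$. For adjacent nodes $a,b$,

$$|x_a|=|u(a/M)|,\qquad|x_a-x_b|=2\,\Big|u\Big(\frac{a+b}{2M}\Big)\Big|.$$

In one period, take $|\omega_a|$ images for each node and $2|\omega_{ab}|$ images for each edge midpoint. They are clean or contaminated according to the sign of the weight. Then $\Delta(u)=G(x)$ for every $L$. By (13), $\Delta$ is positive on all nonzero images exactly when the $L\times L$ torus cannot be tiled. ∎

## 6 Conclusion

For weak Chebyshev matrices, and hence for 1D super-resolution with sinc interpolation or splines on an interval, linear certificates lose nothing. One linear program gives the exact null space constant of a given support. For sinc interpolation, translations and whole contaminated images, a program on one pixel gives the worst constant over all sizes, in 1D and for up to two contaminated images in 2D. Beyond these cases, 2D verification is coNP-hard for sinc interpolation, and its version for all sizes is undecidable for bilinear interpolation.

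Two questions are not settled here. Our criterion needs one program per support, so it does not give an efficient test over all supports of a given cardinality. We also do not know whether the problem for all sizes is decidable for sinc interpolation in 2D.
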